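\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\TMD}{\mathrm{TMD}}
\newcommand{\AMD}{\mathrm{AMD}}
\newcommand{\CDist}{\mathrm{CD}}

\title{Aggregate Mover's Distance:\\ Exact Stability Bounds for Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stability guarantee is only as informative as the metric in which it is stated. Chuang and Jegelka bounded the output difference of a graph isomorphism network (GIN) by the product of its layer Lipschitz constants times the Tree Mover's Distance (TMD). Here, we find the best possible bound of this form for every pair of graphs. First, for arbitrary norms on the hidden layers, it is a hierarchical transport distance that never exceeds TMD and is as cheap to compute. Second, for Euclidean norms, it is a smaller distance defined by Dirichlet energies. Third, we bound the largest ratio between the two. At fixed depth $L\ge2$ and with $n$ nodes, it is $\Theta(n^{(L-1)/2})$ in general and $\Theta(\sqrt{\log n})$ at bounded degree, and we determine it up to a power of $\log\Delta$ for every degree bound $\Delta$. So the TMD bound, and every bound valid in all norms, can be loose by a polynomial factor per layer. The same analysis gives a quantitative converse to the TMD bound.
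\end{abstract}

\section{Introduction}

To say that a model is robust, or that it transfers between two data distributions, one must first say which inputs are close. For message passing graph neural networks (GNNs), the prevailing answer is hierarchical optimal transport. The main theorem of Chuang and Jegelka \cite[Theorem 8]{tmd} states that an $L$-layer GIN $h$ with layer Lipschitz constants $K_1,\dots,K_{L+1}$ satisfies
\begin{equation}\label{eq:source}
|h(G_a)-h(G_b)|\le \prod_{l=1}^{L+1}K_l\cdot \TMD(G_a,G_b).
\end{equation}
Later work extended such bounds to other architectures and to graph limits, and showed that transport metrics induce the same \emph{topology} as GNN outputs \cite{chen22,chen23,boker,rauch}.

A topology does not tell us whether the number on the right of \eqref{eq:source} has the correct size. The ideal distance between two graphs is the largest output difference that a network with the given constants can produce on them. No smaller distance gives a valid bound, and any larger one reports sensitivity that no network has.

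We compute this ideal distance and compare it with optimal transport. The answer depends on the norm in the hidden layers. Networks that are Lipschitz in $\ell_\infty$ realize a transport distance exactly. Networks that are Lipschitz in the Euclidean norm, as under spectral normalization, can be far more stable, because differences between neighbors can add up like orthogonal vectors.

Our contributions are as follows.
\begin{itemize}
\item We replace TMD in \eqref{eq:source} by the \emph{aggregate mover's distance} (AMD) for arbitrary norms, and by the \emph{conductance distance} (CD) for Euclidean norms. We have $\CDist\le\AMD\le\TMD$, and both new bounds are attained on every pair of graphs (Theorem \ref{thm:exact}).
\item With $n$ nodes and degree at most $\Delta$, the largest value of $\AMD/\CDist$ is $\Delta^{(L-1)/2}\sqrt{\log(2n/\Delta)}$, up to a power of $\log\Delta$. The order is exact for bounded and for unrestricted degree (Theorem \ref{thm:gap}). This is the main technical result.
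\item We prove a converse to \eqref{eq:source} itself (Theorem \ref{thm:converse}), and we sharpen the associated bound under distribution shifts (Corollary \ref{cor:shift}).
\end{itemize}

\section{Related Works}

\paragraph{Graph Metrics}
Besides TMD, the closest construction is the Weisfeiler--Lehman distance of Chen et al.\ \cite{chen22,chen23}, which iterates the Wasserstein distance along a lazy random walk. They show that networks with the corresponding mean aggregation are Lipschitz for it. AMD is an unnormalized version of their recursion, with the blank node of \cite{tmd} and a smaller first step. The upper bound by AMD follows their argument; what we add for AMD is that the bound is attained. Related metrics and Lipschitz bounds appear in \cite{boker,rauch,forest,amran,wittig}.

\paragraph{Stability and Separation of Graph Neural Networks}
B\"oker et al.\ \cite{boker} and Rauchwerger et al.\ \cite{rauch} prove qualitative converses: graphs on which all networks nearly agree are close in their metrics. A fixed sum-based network is not lower Lipschitz \cite{amir}. Davidson and Dym \cite{holder} show that the lower H\"older exponents of random sum-based networks must deteriorate with depth. Sorting-based architectures are bi-Lipschitz for TMD on graphs of bounded size \cite{fsw}. Our converse keeps sum aggregation and lets the network depend on the pair, which is what tightness of \eqref{eq:source} asks for. It is linear in the distance, with explicit dependence on size and degree.

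\paragraph{Metric Embeddings}
Several of our tools come from this area. The $\ell_\infty$ construction iterates the linearization behind Lipschitz-free spaces \cite{weaver}. The duality between Gram matrices and quadratic inequalities goes back to \cite{llr}, and is combined with Lipschitz interpolation in \cite{ryu}. Dirichlet energies are used to study oversmoothing in \cite{cai}. Our embedding lemma draws on multiscale estimates of transport cost \cite{charikar,indyk} and on Gaussian arguments from Lipschitz extension \cite{jl}; see \cite{vayer} for other comparisons of Wasserstein and kernel distances. Our examples use the second differences of \cite{amir,holder}, summed over dyadic scales in the spirit of \cite{newman}, and orthogonality of sign patterns in the spirit of \cite{khot}.

\section{Background on Optimal Transport}

Let $V$ be a finite set and $V_*=V\cup\{*\}$, where $*$ is a \emph{blank node}. Functions $z$ on $V_*$, scalar or vector valued, satisfy $z_*=0$ unless stated otherwise. For a signed measure $\mu$ on $V_*$, write
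\[
\mu[z]=\sum_v\mu(v)z_v,\qquad \bar\mu=\mu-\mu(V_*)\delta_* .
\]
Given a pseudometric $d$ on $V_*$, let $\|\mu\|_d$ be the least cost of transporting the positive part of $\bar\mu$ to its negative part. Kantorovich--Rubinstein duality \cite{weaver} states that
\begin{equation}\label{eq:kr}
\|\mu\|_d=\max\{\mu[f]:\ f_*=0,\ |f_u-f_v|\le d(u,v)\text{ for all }u,v\in V_*\}.
\end{equation}
Thus $\|\cdot\|_d$ is a seminorm and $\|\delta_u-\delta_v\|_d=d(u,v)$. For $X,Y\subseteq V$, the number $\|\one_X-\one_Y\|_d$ is the cost of a cheapest matching after the smaller set is padded with blanks. This is the unnormalized transport cost of \cite{tmd}.

\section{Aggregate Mover's Distance: Transport and Energy on Graphs}

Graphs are finite, simple and undirected, with features $x_v$ in Euclidean $\R^p$. Fix a depth $L\ge1$ and a neighbor weight $\epsilon>0$. Given graphs $G_a,G_b$, let $V=V_a\sqcup V_b$, set $\gN(*)=\emptyset$, and define
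\[
m_v=\delta_v+\epsilon\one_{\gN(v)},\qquad (Mz)_v=m_v[z],\qquad
\nu_{uv}=\one_{\gN(u)}-\one_{\gN(v)},\qquad s=\one_{V_a}-\one_{V_b}.
\]
In this notation, the distance in \eqref{eq:source}, which has depth $L+1$ and the Pascal weights of \cite{tmd}, is $\TMD=\|s\|_{\TD_L}$, where
\begin{equation}\label{eq:td}
\TD_0(u,v)=\|x_u-x_v\|,\qquad
\TD_l(u,v)=\|x_u-x_v\|+\frac{\epsilon l}{L-l+1}\,\|\nu_{uv}\|_{\TD_{l-1}}.
\end{equation}

\subsection{Distance between Aggregates via Hierarchical OT}

TMD chooses one alignment of two computation trees and uses it for all layers. We allow each layer its own transport plan, and we let a center node be matched to a neighbor.

\begin{definition}[Aggregate Mover's Distance]
For $u,v\in V_*$, let
\[
d_1(u,v)=\|(Mx)_u-(Mx)_v\|,\qquad d_{l+1}(u,v)=\|m_u-m_v\|_{d_l}.
\]
The aggregate mover's distance is $\AMD(G_a,G_b)=\|s\|_{d_L}$.
\end{definition}

\subsection{From Transport Cost to Dirichlet Energy}

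A \emph{conductance} $c$ assigns a weight $c_{uv}\ge0$ to each unordered pair in $V_*$, adjacent or not. Its Dirichlet energy is $\gE_c(z)=\sum_{\{u,v\}}c_{uv}\|z_u-z_v\|_2^2$.

\begin{definition}[Conductance Distance]
Conductances $c_1,\dots,c_L$ form a \emph{certificate} if every real function $f$ with $f_*=0$ satisfies
\[
s[f]^2\le\gE_{c_L}(f),\qquad \gE_{c_{l+1}}(Mf)\le\gE_{c_l}(f)\quad(1\le l<L).
\]
The conductance distance $\CDist(G_a,G_b)$ is the infimum of $\sqrt{\gE_{c_1}(Mx)}$ over all certificates.
\end{definition}

A certificate bounds the readout by an energy and passes that energy backward through the aggregations. The nonlinear layers cost nothing, since a Euclidean $1$-Lipschitz map that fixes the origin cannot increase an energy.

\begin{proposition}[Comparison]\label{prop:compare}
Both distances are pseudometrics, and $\CDist\le\AMD\le\TMD$.
\end{proposition}

The last inequality can be far from equality. Let $\epsilon=1$, the value used in the experiments of \cite{tmd}. Take the path $1,2,3,4,5$ and join a sixth node to $1$ and $2$. Using two one-hot features, mark the nodes $\{2,5\}$ in $G_a$ and $\{1,4\}$ in $G_b$. Every closed neighborhood contains exactly one marked node, so $\AMD=0$. Yet $\TMD>0$, because the unique leaf is marked only in $G_a$.

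\paragraph{Numerical Computation}
AMD requires one transport problem between neighborhoods for each layer and each pair in $(V_a\cup\{*\})\times(V_b\cup\{*\})$, followed by one between the node sets. This is the same dynamic program as for \eqref{eq:td}. CD is more expensive: it is a semidefinite program with $L$ blocks of order $|V|$.

\section{Exact Stability of Graph Neural Networks}

\subsection{The Optimal Lipschitz Bound}

We use the form of GIN \cite{gin} studied in \cite{tmd}. Starting from $z^{(0)}=x$, it computes
\[
a^{(l)}_v=z_v^{(l-1)}+\epsilon\sum_{u\in\gN(v)}z_u^{(l-1)},\qquad
z_v^{(l)}=\phi^{(l)}(a_v^{(l)}),\qquad
h(G)=\phi^{(L+1)}\Big(\sum_v z_v^{(L)}\Big)\in\R .
\]
The hidden spaces are normed spaces of any finite dimension. The map $\phi^{(l)}$ is $K_l$-Lipschitz with $K_l>0$, and we put $K=\prod_{l=1}^{L+1}K_l$. A GIN is \emph{unit} if all $K_l=1$, and \emph{Euclidean} if all its hidden spaces are.

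We assume $\phi^{(l)}(0)=0$ for $l\le L$. This is implicit in \eqref{eq:source}, since otherwise a large bias separates graphs of different sizes arbitrarily. Appendix \ref{app:other} treats biases, other aggregations and bounded width.

\begin{theorem}[\textbf{Exact Lipschitz Bound for GIN}]\label{thm:exact}
For all graphs $G_a,G_b$ and all constants $K_1,\dots,K_{L+1}$,
\begin{align}
\max_{h\text{ GIN}}|h(G_a)-h(G_b)|&=K\cdot\AMD(G_a,G_b),\label{eq:amd}\\
\max_{h\text{ Euclidean GIN}}|h(G_a)-h(G_b)|&=K\cdot\CDist(G_a,G_b).\label{eq:cd}
\end{align}
The second maximum is attained with width at most $|V|$. The first is attained with $\ell_\infty$ hidden spaces and piecewise linear layers. In fact, such networks realize every function on a finite set of graphs that is $K$-Lipschitz for $\AMD$.
\end{theorem}

Hence a bound that depends only on the graphs and the constants $K_l$, and that holds in every norm, is at least $K\cdot\AMD$. This covers all such bounds proved by couplings and the triangle inequality.

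\subsection{The Gap between Transport and Euclidean Stability}

Next, we ask how much \eqref{eq:cd} gains over \eqref{eq:amd}. Let $\Gamma_L(n,\Delta)$ be the least number such that $\AMD\le\Gamma_L(n,\Delta)\cdot\CDist$ for all pairs of graphs with at most $n$ nodes in total and maximum degree at most $\Delta$, in all feature dimensions.

\begin{theorem}[\textbf{Size of the Gap}]\label{thm:gap}
Let $L\ge2$ and $6\le\Delta\le n$. There are constants $c,C>0$, depending only on $L$ and $\epsilon$, such that
\[
c\,\Delta^{\frac{L-1}2}\sqrt{\log\frac{2n}\Delta}
\ \le\ \Gamma_L(n,\Delta)\ \le\
\min\Big\{n^{\frac{L-1}2},\ C\,(\Delta\log^3\Delta)^{\frac{L-1}2}\sqrt{\log\frac{2n}\Delta}\Big\}.
\]
The lower bound holds already for scalar features. In particular, $\Gamma_L(n,n)=\Theta(n^{(L-1)/2})$, and $\Gamma_L(n,\Delta)=\Theta(\sqrt{\log n})$ for fixed $\Delta$.
\end{theorem}

The two factors have different origins. The factor $\sqrt\Delta$ arises because transport adds the lengths of $\Delta$ displacements that a Euclidean network can be forced to add in squares. It recurs in every layer after the first. The logarithm arises because a Euclidean Lipschitz map cannot bend at all scales at once. It occurs only once, whatever the depth, because different ranges of scales can pass through the network in separate channels.

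\subsection{A Converse to the TMD Bound}

The six-node example shows that a converse to \eqref{eq:source} needs a hypothesis. We use the two devices that make GIN maximally expressive in \cite{gin}: a feature encoder, and a weight that distinguishes the center from its neighbors. An \emph{encoded} unit GIN starts from $z_v^{(0)}=\phi^{(0)}(x_v)$, where $\phi^{(0)}$ is $1$-Lipschitz and fixes the origin.

\begin{theorem}[Converse for TMD]\label{thm:converse}
Let $L\ge1$, $6\le\Delta\le n$ and $1/\epsilon\notin\Z$. Suppose $G_a,G_b$ have at most $n$ nodes in total and maximum degree at most $\Delta$. Then the maximum $S$ of $|h(G_a)-h(G_b)|$ over encoded unit Euclidean GINs satisfies
\[
\frac{c\cdot\TMD(G_a,G_b)}{\min\{n^{L/2},\ (\Delta\log^3\Delta)^{L/2}\sqrt{\log(2n/\Delta)}\}}
\ \le\ S\ \le\ \TMD(G_a,G_b).
\]
Some such pair has $\TMD\ge c\,\Delta^{L/2}\sqrt{\log(2n/\Delta)}\cdot S>0$. Here $c>0$ depends only on $L$ and $\epsilon$. For one-hot features, the displayed inequalities also hold without an encoder.
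\end{theorem}

In this setting, at fixed depth and degree, TMD predicts the largest possible output difference on every pair of graphs within a factor $O(\sqrt{\log n})$. For general features this factor cannot be improved.

\section{Generalization of GNNs under Distribution Shifts}

Chuang and Jegelka combine \eqref{eq:source} with the domain adaptation argument of Shen et al.\ \cite{shen}. The same argument applies to the smaller distances. Let $p_S,p_T$ be the graph marginals of a source and a target distribution. Let $R_S,R_T$ be the risks for the loss $|h(G)-y|$, and let $\mathcal W_D$ be the Wasserstein-1 distance with ground metric $D$.

\begin{corollary}[Distribution Shifts]\label{cor:shift}
Let $\mathcal H$ be a class of GINs with $\prod_lK_l\le K$. Every $h\in\mathcal H$ satisfies
\[
R_T(h)\le R_S(h)+2K\,\mathcal W_{\AMD}(p_S,p_T)+\inf_{h'\in\mathcal H}\big(R_S(h')+R_T(h')\big).
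\]
For Euclidean GINs, $\AMD$ can be replaced by $\CDist$. If $p_S,p_T$ have finite support, then $\mathcal W_{\AMD}(p_S,p_T)$ is the maximum of $\E_{p_S}h-\E_{p_T}h$ over unit GINs.
\end{corollary}

So the discrepancy between two datasets is exactly the largest shift in mean prediction that a unit GIN can undergo.

\section{Conclusion}

We determined the optimal stability bound for GIN on every pair of graphs. Hierarchical transport is exact for general norms. For Euclidean networks of fixed depth, it is accurate up to $\sqrt{\log n}$ at bounded degree, and it can be loose by $n^{(L-1)/2}$ on dense graphs. At intermediate degrees our estimates of this gap still differ by a power of $\log\Delta$, and we have not optimized the dependence of the constants on $L$. The results concern the worst network with given Lipschitz constants; a particular trained network may be more stable.

\appendix
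\section{Proofs}

\subsection{Preliminaries}

\paragraph{Classical Results}
Besides \eqref{eq:kr}, we use four theorems.
\begin{itemize}
\item \emph{McShane} \cite{weaver}: a real $1$-Lipschitz function $f$ on a subset $Y$ of a pseudometric space has the $1$-Lipschitz extension $\inf_{y\in Y}(f(y)+d(\cdot,y))$.
\item \emph{Kirszbraun} \cite{kirsz}: a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space.
\item \emph{John} \cite{john}: for every seminorm $\|\cdot\|$ on $\R^n$ there is a linear map $T:\R^n\to\R^n$ with $\|y\|/\sqrt n\le\|Ty\|_2\le\|y\|$ for all $y$.
\item \emph{Conic duality} \cite{bental}: if a semidefinite minimization problem is strictly feasible and bounded below, then its dual has the same value and attains it.
\end{itemize}

\paragraph{Reduction to Unit Networks}
Put $\kappa_l=K_1\cdots K_l$ and $\kappa_0=1$. Replacing $\phi^{(l)}$ by $y\mapsto\phi^{(l)}(\kappa_{l-1}y)/\kappa_l$ gives a unit GIN that computes $h/K$. This is reversible, so it suffices to consider unit GINs.

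\paragraph{Perturbing and Truncating the Cost}
Write $d\wedge R=\min(d,R)$. If $d\le d'+e$ pointwise for a constant $e\ge0$, then an optimal plan for $d'$ gives
\begin{equation}\label{eq:perturb}
\|\mu\|_d\le\|\mu\|_{d'}+\tfrac e2\|\bar\mu\|_1 .
\end{equation}

\begin{lemma}\label{lem:trunc}
Suppose that, for every $X\subseteq V_*$, either $\bar\mu(X)=0$ or $|\bar\mu(X)|\ge\theta$. Then $\|\mu\|_{d\wedge R}\ge\min(\|\mu\|_d,\theta R)$.
\end{lemma}
\begin{proof}
Choose an optimal plan for $d\wedge R$ that is a vertex of the transportation polytope. Its support is a forest. Removing an edge splits its tree into two parts, and the mass on that edge is $|\bar\mu(X)|$ for either part $X$. So every used edge carries mass at least $\theta$. If a used edge has $d\ge R$, the cost is at least $\theta R$. Otherwise the plan has the same cost for $d$, which is at least $\|\mu\|_d$.
\end{proof}

The lemma applies to $s$ with $\theta=1$. For $\mu=m_u-m_v$, we have
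\begin{equation}\label{eq:lattice}
\bar\mu=\delta_u-\delta_v+\epsilon\bar\nu_{uv},
\end{equation}
where $\bar\nu_{uv}$ is integer valued. So the lemma applies to this $\mu$ with $\theta=\gamma$, where
\[
\gamma=\min\{|t|:\ t\in\{0,1\}+\epsilon\Z,\ t\ne0\}\in(0,1]
\]
depends only on $\epsilon$.

\subsection{Exact Lipschitz Bound: Proof of Theorem \ref{thm:exact}}\label{app:exact}

\paragraph{Upper Bound for Arbitrary Norms}
Suppose $z$ maps $V_*$ into a normed space and is $1$-Lipschitz for $d$. Composing $z$ with a norming functional of $\mu[z]$ and using \eqref{eq:kr} gives $\|\mu[z]\|\le\|\mu\|_d$. Since $a_u^{(l+1)}-a_v^{(l+1)}=(m_u-m_v)[z^{(l)}]$, induction shows that every unit GIN satisfies
\begin{equation}\label{eq:node}
\|z_u^{(l)}-z_v^{(l)}\|\le\|a_u^{(l)}-a_v^{(l)}\|\le d_l(u,v)\qquad(u,v\in V_*).
\end{equation}
The pairs containing $*$ use $\phi^{(l)}(0)=0$. Therefore $|h(G_a)-h(G_b)|\le\|s[z^{(L)}]\|\le\AMD(G_a,G_b)$.

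\paragraph{Attainment in $\ell_\infty$}
In this paragraph, let $V$ be the disjoint union of the node sets of any finite family of graphs. This does not change $d_l(u,v)$, which depends only on the graphs containing $u$ and $v$. We construct a unit GIN with
\begin{equation}\label{eq:isometry}
\|a_u^{(l)}-a_v^{(l)}\|=d_l(u,v)\qquad(u,v\in V_*,\ 1\le l\le L).
\end{equation}
For $l=1$ this is the definition. Assume it for $l$. Let $\mu_1,\dots,\mu_q$ list all measures $m_u-m_v$ if $l<L$, and all measures $\one_{V(G)}-\one_{V(G')}$ for $G,G'$ in the family if $l=L$. Let $f^j$ attain \eqref{eq:kr} for $\mu_j$ and $d_l$. By \eqref{eq:isometry}, the assignment $a_v^{(l)}\mapsto f^j_v$ is well defined and $1$-Lipschitz, and it sends $0$ to $0$. Use its McShane extension as coordinate $j$ of a map $\phi^{(l)}$ into $\ell_\infty^q$. This map is $1$-Lipschitz, and
\[
\|\mu_j[z^{(l)}]\|_\infty=\max_i|\mu_j[f^i]|=\|\mu_j\|_{d_l}.
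\]
For $l<L$ this is \eqref{eq:isometry} at $l+1$. For $l=L$ it says that the distances between the pooled vectors equal $\AMD$. One more McShane extension, used as $\phi^{(L+1)}$, realizes any function on the family that is $1$-Lipschitz for $\AMD$. The values $0$ and $\AMD(G_a,G_b)$ on a pair give \eqref{eq:amd}.

McShane extensions from finite subsets of $\ell_\infty^q$ are piecewise linear. In the first layer, use the seminorm $\max_\theta\langle\theta,\cdot\rangle$ in the extension formula, where $\theta$ ranges over the normalized nonzero differences $a_u^{(1)}-a_v^{(1)}$. It agrees with the Euclidean norm on these differences and is nowhere larger. So this layer can be piecewise linear too. If there are no nonzero differences, take $\phi^{(1)}=0$.

\paragraph{Euclidean Norms}
Return to $V=V_a\sqcup V_b$. Given maps $z^{(1)},\dots,z^{(L)}$ from $V_*$ to Hilbert spaces, put
\[
a^{(1)}=Mx,\qquad a^{(l+1)}=Mz^{(l)},\qquad \rho_l(u,v)=\|a_u^{(l)}-a_v^{(l)}\|.
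\]
Call the sequence \emph{feasible} if each $z^{(l)}$ is $1$-Lipschitz for $\rho_l$. Each $z^{(l)}$ spans at most $|V|$ dimensions. By Kirszbraun's theorem, the feasible sequences are exactly the node embeddings of unit Euclidean GINs. A linear readout is optimal, so we must show that
\begin{equation}\label{eq:feasible}
\CDist=\max_{\text{feasible}}\|s[z^{(L)}]\|.
\end{equation}

Identify functions with $f_*=0$ with vectors in $\R^V$. Let $b_{uv}$ be the vector with $b_{uv}^\top f=f_u-f_v$, and let $\Lambda_l=\sum_{\{u,v\}} c_{l,uv}b_{uv}b_{uv}^\top$. Then $\CDist^2$ is the infimum of $\sum c_{1,uv}d_1(u,v)^2$ over $c_l\ge0$, subject to
\[
\Lambda_L\succeq ss^\top,\qquad \Lambda_l\succeq M^\top\Lambda_{l+1}M\quad(l<L).
\]
If all entries of $c_l$ equal $C_l>0$, the pairs containing $*$ give $\Lambda_l\succeq C_lI$. Choosing $C_L,\dots,C_1$ large enough in this order shows strict feasibility.

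With multipliers $Q_l\succeq0$, the Lagrangian is
\[
s^\top Q_Ls+\sum_{l}\sum_{\{u,v\}}c_{l,uv}\big(r_{l,uv}-b_{uv}^\top Q_lb_{uv}\big),
\]
where $r_{1,uv}=d_1(u,v)^2$ and $r_{l,uv}=b_{uv}^\top MQ_{l-1}M^\top b_{uv}$ for $l\ge2$. By conic duality, $\CDist^2$ is the maximum of $s^\top Q_Ls$ subject to $Q_l\succeq0$ and $b_{uv}^\top Q_lb_{uv}\le r_{l,uv}$. Write $Q_l$ as the Gram matrix of vectors $z_v^{(l)}\in\R^{|V|}$. The constraints then say that the sequence is feasible, and the objective is $\|s[z^{(L)}]\|^2$. This proves \eqref{eq:feasible}. \qed

\medskip
Taking $z^{(L)}$ to be an optimal function in \eqref{eq:kr}, we obtain a consequence that is used below:
\begin{equation}\label{eq:last}
\CDist\ge\|s\|_{\rho_L}\quad\text{for every feasible }z^{(1)},\dots,z^{(L-1)}.
\end{equation}

\subsection{Comparison with TMD: Proof of Proposition \ref{prop:compare}}\label{app:compare}

By Theorem \ref{thm:exact}, both distances are suprema of the pseudometrics $|h(G_a)-h(G_b)|$, and $\CDist\le\AMD$.

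For the other inequality, put $d_0(u,v)=\|x_u-x_v\|$ and unfold the optimal matchings in \eqref{eq:td}. This gives multisets $P_0,\dots,P_L$ of pairs in $V_*$. The multiset $P_0$ matches the padded node sets, and $P_{j+1}$ consists of one matching of the padded sets $\gN(u),\gN(v)$ for each $(u,v)\in P_j$. Write $A(l,j)=\sum_{(u,v)\in P_j}d_l(u,v)$. Multiplying the weights in \eqref{eq:td} gives
\[
\TMD=\sum_{j=0}^L\binom Lj\epsilon^jA(0,j).
\]
For every $l\ge0$, we have
\[
d_{l+1}(u,v)\le\|m_u-m_v\|_{d_l}\le d_l(u,v)+\epsilon\|\nu_{uv}\|_{d_l}.
\]
Hence $A(l+1,j)\le A(l,j)+\epsilon A(l,j+1)$ for $j<L$. Iterating with Pascal's rule yields $\AMD\le A(L,0)\le\TMD$. \qed

\subsection{Size of the Gap: Upper Bounds in Theorem \ref{thm:gap}}\label{app:upper}

\subsubsection{Arbitrary Degree}
We build a feasible sequence with $\rho_l\ge n^{-(l-1)/2}d_l$. At the start, $\rho_1=d_1$. Given $\rho_l$, apply John's theorem to $\|\cdot\|_{\rho_l}$ on $\R^V$, and put $z_v^{(l)}=T\delta_v$ for $v\in V$. This map is $1$-Lipschitz for $\rho_l$, and
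\[
\rho_{l+1}(u,v)\ge n^{-1/2}\|m_u-m_v\|_{\rho_l}\ge n^{-l/2}d_{l+1}(u,v).
\]
Now \eqref{eq:last} gives $\CDist\ge n^{-(L-1)/2}\AMD$.

\subsubsection{One Layer on a Window of Scales}

The next lemma replaces John's theorem for measures with few atoms. Its constants do not depend on the dimension.

\begin{lemma}\label{lem:embed}
Let $k\ge2$ and $J\ge1$ be integers, and let $\eta>0$. Put
\[
R=2^J\eta,\qquad b=2\sqrt{\log k},\qquad A=b(J+1)\sqrt{3k}.
\]
Every finite-dimensional Euclidean space $E$ admits a $1$-Lipschitz map $\Phi$ into a Hilbert space, with $\Phi(0)=0$, that has the following property. Let $\mu$ be a signed measure on $E$ of total mass zero, supported on at most $k$ points. If $|f(y)-f(y')|\le\min(\|y-y'\|,R)$ on these points, then
\[
\int f\,d\mu\le A\Big\|\int\Phi\,d\mu\Big\|+b\eta\|\mu\|_1 .
\]
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in $E$, and write $P_\sigma w(y)=\E\,w(y+\sigma g)$. Let $\psi_{\sigma,y}\in L^2(E)$ be the square root of the density of $y+\sigma g$. It is a unit vector, and
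\[
\langle\psi_{\sigma,y},\psi_{\sigma,y'}\rangle=e^{-\|y-y'\|^2/(8\sigma^2)}.
\]
Let $\Psi_\sigma(y)$ be the orthogonal projection onto $\psi_{\sigma,y}$, regarded as a Hilbert--Schmidt operator. Then
\[
\|\Psi_\sigma(y)-\Psi_\sigma(y')\|_{\rm HS}^2=2-2e^{-\|y-y'\|^2/(4\sigma^2)}\le\|y-y'\|^2/\sigma^2 .
\]
With $\sigma_j=2^j\eta$, the map
\[
\Phi(y)=(J+1)^{-1/2}\bigoplus_{j=0}^J\sigma_j\big(\Psi_{\sigma_j}(y)-\Psi_{\sigma_j}(0)\big)
\]
is therefore $1$-Lipschitz. Put $T_j=\int\Psi_{\sigma_j}d\mu$. Since $\mu$ has total mass zero, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_{j=0}^J\sigma_j\|T_j\|_{\rm HS}\le(J+1)\Big\|\int\Phi\,d\mu\Big\|.
\end{equation}

We now use a rank estimate familiar from quantum state discrimination. The operator $T_j$ has rank at most $k$, so its trace norm is at most $\sqrt k\|T_j\|_{\rm HS}$. If $W$ is multiplication by a bounded function $w$, it follows that
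\begin{equation}\label{eq:rank}
\int P_{\sigma_j}w\,d\mu=\operatorname{tr}(WT_j)\le\sqrt k\,\|w\|_\infty\|T_j\|_{\rm HS}.
\end{equation}

It remains to decompose $f$. We may assume $\mu\ne0$ and, after adding a constant, $0\le f\le R$. Let $\Theta$ be the set of normalized differences of distinct support points, and let $\|y\|_\Theta=\max_{\theta\in\Theta}\langle\theta,y\rangle$. This seminorm equals the Euclidean norm on differences of support points. Extend $f$ by McShane's theorem and truncate, to obtain $F:E\to[0,R]$ that is $1$-Lipschitz for $\|\cdot\|_\Theta$.

Since $|\Theta|\le k^2$, the standard bound on a maximum of Gaussians gives $\E\|g\|_\Theta\le\sqrt{2\log k^2}=b$. Thus $\|F-P_\sigma F\|_\infty\le b\sigma$. Using $P_\sigma P_{\sqrt3\sigma}=P_{2\sigma}$, write
\[
F=(F-P_\eta F)+\sum_{j=0}^{J-1}P_{\sigma_j}\big(F-P_{\sqrt3\sigma_j}F\big)+P_{\sigma_J}F .
\]
The first term integrates to at most $b\eta\|\mu\|_1$. Each other term is $P_{\sigma_j}w$ for some $w$ with $\|w\|_\infty\le\sqrt3\,b\sigma_j$. For the last term, this holds because $\|F\|_\infty\le R=\sigma_J$. Applying \eqref{eq:rank} and then \eqref{eq:cs} finishes the proof.
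\end{proof}

\subsubsection{All Layers on a Window of Scales}

By \eqref{eq:lattice}, the measure $\overline{m_u-m_v}$ has at most $k=2\Delta+3$ atoms and $\ell_1$ norm at most $B=2+2\epsilon\Delta$. Use this $k$ in Lemma \ref{lem:embed}, together with
\[
J=\big\lceil\log_2\big(4b\Delta(B/\gamma)^{L-1}\big)\big\rceil .
\]
Then $J=O_{L,\epsilon}(\log\Delta)$ and $A=O_{L,\epsilon}\big(\sqrt{\Delta\log^3\Delta}\big)$.

\begin{lemma}\label{lem:window}
For every $t>0$ there is a feasible sequence $z^{(1)},\dots,z^{(L-1)}$ such that
\[
A^{L-1}\rho_L(u,v)\ge\tfrac12\min(d_L(u,v),\Delta t)\quad\text{whenever }d_L(u,v)\ge t .
\]
\end{lemma}

\begin{proof}
Take $\eta=t/(4bB^{L-1})$ and $R=2^J\eta$, so that $\gamma^{L-1}R\ge\Delta t$. Define recursively
\[
z_v^{(l)}=A^{1-l}\,\Phi_l\big(A^{l-1}a_v^{(l)}\big),
\]
where $\Phi_l$ is the map of Lemma \ref{lem:embed} on the span of the vectors $a_v^{(l)}$. This sequence is feasible. Set $e_1=0$ and $e_{l+1}=B(e_l+b\eta)$. We claim that
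\begin{equation}\label{eq:invariant}
d_l\wedge(\gamma^{l-1}R)\le A^{l-1}\rho_l+e_l .
\end{equation}
This holds for $l=1$. Assume it for $l$. The left side is at most $R$, so it is also at most $\big((A^{l-1}\rho_l)\wedge R\big)+e_l$. For $\mu=m_u-m_v$, we get
\begin{align*}
\min(d_{l+1}(u,v),\gamma^lR)
&\le\|\mu\|_{d_l\wedge(\gamma^{l-1}R)} &&\text{by Lemma \ref{lem:trunc}}\\
&\le\|\mu\|_{(A^{l-1}\rho_l)\wedge R}+Be_l &&\text{by \eqref{eq:perturb}}\\
&\le A^l\|\mu[z^{(l)}]\|+b\eta B+Be_l .
\end{align*}
The last step uses \eqref{eq:kr} and applies Lemma \ref{lem:embed} to the image of $\bar\mu$ under $w\mapsto A^{l-1}a_w^{(l)}$. Since $\|\mu[z^{(l)}]\|=\rho_{l+1}(u,v)$, this is \eqref{eq:invariant} for $l+1$.

Finally, $B\ge2$ gives $e_L=b\eta(B+\dots+B^{L-1})\le t/2$. Hence $A^{L-1}\rho_L\ge\min(d_L,\Delta t)-t/2$, which implies the statement.
\end{proof}

\subsubsection{Combining the Windows}

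Let $D=\AMD(G_a,G_b)$, which we may assume is positive. Put
\[
q=\Big\lceil\frac{\log(2n)}{\log\Delta}\Big\rceil,\qquad t_i=\frac{\Delta^iD}{2n}\quad(0\le i<q).
\]
Take the $q$ sequences given by Lemma \ref{lem:window} for these values of $t$. Form their orthogonal direct sum in each layer and multiply by $q^{-1/2}$. All squared distances of the new sequence are averages of the corresponding squared distances of the $q$ sequences. So the new sequence is feasible, and the factor $q^{-1/2}$ is paid only once.

Suppose $d_L(u,v)\ge t_0$, and let $i<q$ be the largest index with $t_i\le d_L(u,v)$. Either $d_L(u,v)<\Delta t_i$, or $i=q-1$ and $\Delta t_i\ge D$. In both cases $\min(d_L(u,v),\Delta t_i)\ge\min(d_L(u,v),D)$. Including the pairs at distance less than $t_0$, the combined sequence satisfies
\[
d_L\wedge D\le2\sqrt q\,A^{L-1}\rho_L+t_0 .
\]
Since $\|\bar s\|_1\le2n$, Lemma \ref{lem:trunc}, \eqref{eq:perturb} and \eqref{eq:last} give
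\[
D\le\|s\|_{d_L\wedge D}\le2\sqrt q\,A^{L-1}\|s\|_{\rho_L}+nt_0\le2\sqrt q\,A^{L-1}\CDist+D/2 .
\]
Thus $\AMD\le4\sqrt q\,A^{L-1}\CDist$. As $q\le2+\log(2n/\Delta)/\log\Delta=O(\log(2n/\Delta))$, this is the second upper bound. \qed

\subsection{Size of the Gap: Lower Bound in Theorem \ref{thm:gap}}

\begin{lemma}\label{lem:example}
Let $L\ge2$ and $q\ge1$, and let $k\ge2$ be a power of two. There are two graphs with scalar features, maximum degree at most $3k$, and at most $(4L+10)k2^q$ nodes in total, for which $\AMD>0$ and
\[
\AMD\ge\sqrt q\,(k/4)^{(L-1)/2}\cdot\CDist .
\]
\end{lemma}

\begin{proof}
\textbf{Construction.}
Let $N=2^q$, and let $H\in\{\pm1\}^{k\times k}$ be a Hadamard matrix, so that $HH^\top=H^\top H=kI$. Any two of the $2k$ signed rows of $H$ differ in at least $k/2$ coordinates.

Let $I=[\alpha,\beta]$ range over the $N-1$ dyadic subintervals of $[0,N]$ of length at least $2$. Their lengths sum to $qN$. Write $\omega$ for the midpoint of $I$. Each graph is a disjoint union of blocks, one for each $I$, and each block has levels $U_0,\dots,U_L$:
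\begin{itemize}
\item $U_1=[k]\times\{\pm1\}\times\{1,2\}$. The level $U_0$ is a copy of $U_1$, joined to it by a perfect matching.
\item $U_l=[k]\times\{\pm1\}$ for $2\le l\le L$. The node $(j,\sigma)\in U_l$ is joined to $(i,\sigma H_{ji})\in U_{l-1}$ for all $i\in[k]$. When $l=2$, it is joined to both nodes with these first two coordinates.
\item In the top level $U_L$, the graph $G_a$ keeps only the nodes with $j\le k/2$, and $G_b$ keeps only those with $j>k/2$.
\end{itemize}
In both graphs, a node of $U_l$ has $k$ neighbors in $U_{l+1}$ if $1\le l<L-1$, and $k/2$ if $l=L-1$. Each block has $(2L+5)k$ nodes and maximum degree at most $3k$.

Give all nodes of $U_1,\dots,U_L$ in block $I$ a common feature $\tau_I$, to be fixed later. Each node of $U_1$ has a private neighbor in $U_0$. So we can choose the features on $U_0$, identically in both graphs, such that
\begin{equation}\label{eq:values}
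a^{(1)}_{(i,+,1)}=\alpha+2Ni,\qquad a^{(1)}_{(i,+,2)}=\beta+2Ni,\qquad
a^{(1)}_{(i,-,1)}=a^{(1)}_{(i,-,2)}=\omega+2Ni .
\end{equation}

\textbf{Symmetries.}
For every GIN, the vectors $a^{(t)}$ and $z^{(t)}$ have two properties within a block.
\begin{enumerate}
\item[(i)] If $t<l$, they are constant on $U_l$, with the same value in both graphs.
\item[(ii)] If $t\le L$, they agree on the two copies of each node outside $U_L$.
\end{enumerate}
Both hold for the features $z^{(0)}$. Property (i) follows by induction on $t$, since the numbers of neighbors in $U_{l-1}$ and $U_{l+1}$ depend only on $l$. Property (ii) follows by induction as well. The only difference between the graphs is that a node of $U_{L-1}$ has different sets of $k/2$ neighbors in $U_L$, and $z^{(t-1)}$ is constant there by (i). Applied to the network in \eqref{eq:isometry}, these properties show that $d_t$ vanishes on the corresponding pairs.

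\textbf{The transport distance is large.}
We claim that nodes $u,v$ with different labels in level $U_l$ of block $I$, taken from either graph, satisfy
\begin{equation}\label{eq:sep}
d_l(u,v)\ge(\epsilon k/2)^{l-1}|I|\qquad(2\le l\le L).
\end{equation}
Identify points at $d_{l-1}$-distance zero. By (i), the centers and the upper neighbors cancel in $m_u-m_v$. By (ii), what remains is $\epsilon$ times the difference of the two lower neighborhoods. These neighborhoods differ for at least $k/2$ indices $i$.

For $l=2$, test this measure against $f\circ a^{(1)}$, where
\[
f(y)=\sum_{i=1}^k\xi_i\,\big(|I|/2-|y-\omega-2Ni|\big)_+ .
\]
Here $\xi_i=1$ if $u$ is joined to $(i,-,1)$, and $\xi_i=-1$ otherwise. The summands have disjoint supports, so $f$ is $1$-Lipschitz, and $f(0)=0$. Each differing index contributes $\epsilon|I|$, which proves \eqref{eq:sep} for $l=2$. For $l\ge3$, mass at least $\epsilon k/2$ must move between different labels of $U_{l-1}$. So \eqref{eq:sep} follows by induction.

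We now separate the blocks. For the GIN with identity layers and a top node $u$ of block $I$,
\[
a_u^{(L)}=(M^{L-1}a^{(1)})_u=\kappa\tau_I+r_u .
\]
Indeed, walks of at most $L-1$ steps from $u$ do not reach $U_0$. Those ending in $U_1$ contribute $r_u$, which is independent of $\tau_I$ by \eqref{eq:values}. On the higher levels, $a_w^{(1)}=(1+\epsilon\deg w)\tau_I$. By the regularity of the levels, the resulting coefficient $\kappa>0$ is the same for all $u$ and $I$. By \eqref{eq:node}, we can therefore choose the $\tau_I$ so far apart that top nodes of different blocks have $d_L\ge(\epsilon k/2)^{L-1}N$.

By (ii), all nodes outside the top level cancel in $\|s\|_{d_L}$. Each of the $k$ top nodes of block $I$ in $G_a$ must travel at least $(\epsilon k/2)^{L-1}|I|$ to reach a top node of $G_b$. Hence
\begin{equation}\label{eq:large}
\AMD\ge kqN(\epsilon k/2)^{L-1}.
\end{equation}

\textbf{The Euclidean output difference is small.}
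Fix a unit Euclidean GIN. For $l<L$, let $y^{(l)}_{I,i}=z^{(l)}_{(i,+)}-z^{(l)}_{(i,-)}$ on level $U_l$ of block $I$, where for $l=1$ we sum over the third coordinate. By (ii), this is the same in both graphs. With $g_i(t)=\phi^{(1)}(t+2Ni)$, equation \eqref{eq:values} gives
\[
y^{(1)}_{I,i}=g_i(\alpha)+g_i(\beta)-2g_i(\omega)=\sum_{t=1}^N\chi_I(t)\big(g_i(t)-g_i(t-1)\big),
\]
where $\chi_I=\one_{(\omega,\beta]}-\one_{(\alpha,\omega]}$. These Haar vectors are orthogonal and have squared norms $|I|$. The increments of $g_i$ have norm at most $1$. Bessel's inequality therefore yields
\begin{equation}\label{eq:haar}
\sum_{I,i}\|y^{(1)}_{I,i}\|^2/|I|\le kN .
\end{equation}

For $2\le l\le L$, property (i) shows that, on level $U_l$ of block $I$,
\[
a^{(l)}_{(j,\sigma)}=o_I^{(l)}+\tfrac\sigma2\,w^{(l)}_{I,j},\qquad
w^{(l)}_{I,j}=\epsilon\sum_{i=1}^kH_{ji}\,y^{(l-1)}_{I,i}.
\]
The vector $o_I^{(l)}$ does not depend on $j$, $\sigma$ or the graph. Orthogonality of $H$ gives $\sum_j\|w^{(l)}_{I,j}\|^2=\epsilon^2k\sum_i\|y^{(l-1)}_{I,i}\|^2$. The Lipschitz condition gives $\|y^{(l)}_{I,j}\|\le\|w^{(l)}_{I,j}\|$ for $l<L$. Together with \eqref{eq:haar}, these imply
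\[
\sum_{I,j}\|w^{(L)}_{I,j}\|^2/|I|\le(\epsilon^2k)^{L-1}kN .
\]
By (ii), only top nodes contribute to $s[z^{(L)}]$. Both graphs have $k$ of them in each block, so we may subtract $\phi^{(L)}(o_I^{(L)})$ from their embeddings. Then the triangle inequality and Cauchy--Schwarz give
\[
\|s[z^{(L)}]\|\le\sum_{I,j}\|w^{(L)}_{I,j}\|\le\sqrt{kqN}\,\sqrt{(\epsilon^2k)^{L-1}kN}.
\]
Thus $\CDist\le k\sqrt q\,N(\epsilon\sqrt k)^{L-1}$. Comparing with \eqref{eq:large} proves the lemma.
\end{proof}

To finish the proof of Theorem \ref{thm:gap}, we may assume $n\ge16L+40$, since otherwise the bound $\Gamma_L\ge1$ suffices. Let $k$ be the largest power of two with $k\le\min\{\Delta/3,\ n/(8L+20)\}$. Then $k\ge2$ and $k\ge\Delta/(16L+40)$. Let $q$ be the largest integer with $(4L+10)k2^q\le n$. Then $q\ge1$ and $2^{q+1}>n/((4L+10)\Delta)$, so $q=\Omega_L(\log(2n/\Delta))$. Lemma \ref{lem:example} gives the lower bound. \qed

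\subsection{Converse for TMD: Proof of Theorem \ref{thm:converse}}

\paragraph{The Encoder as an Extra Layer}
The arguments of Appendices \ref{app:exact} and \ref{app:upper} use the features only through the vectors $a_v^{(1)}$, which may be arbitrary. An encoded GIN is a network with $L+1$ layers whose first layer receives $x$ in place of $Mx$. Its transport distance is $\AMD^+=\|s\|_{d_L^+}$, where
\[
d_0^+(u,v)=\|x_u-x_v\|,\qquad d_{l+1}^+(u,v)=\|m_u-m_v\|_{d_l^+}.
\]
Hence $S\le\AMD^+\le U\cdot S$, where $U$ is the upper bound of Theorem \ref{thm:gap} at depth $L+1$. The argument of Appendix \ref{app:compare} applies to $d_l^+$ and gives $\AMD^+\le\TMD$.

For the example, take the graphs that prove the lower bound of Theorem \ref{thm:gap} at depth $L+1$, and replace their features $x$ by $Mx$. The values $\AMD^+$ and $S$ of the new pair equal the depth-$(L+1)$ values $\AMD$ and $\CDist$ of the old pair. This gives the claimed ratio.

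\paragraph{Recovering the Center}
It remains to show $\TMD=O_{L,\epsilon}(\AMD^+)$. We first prove
\begin{equation}\label{eq:center}
d_{l+1}^+(u,v)\ge\gamma\,d_l^+(u,v).
\end{equation}
Let $\mu=m_u-m_v$. For $0\le t<d_l^+(u,v)$, the ball $X_t=\{w\in V_*:d_l^+(u,w)\le t\}$ contains $u$ but not $v$. By \eqref{eq:lattice}, $\bar\mu(X_t)\in1+\epsilon\Z$. This set does not contain zero, so $|\bar\mu(X_t)|\ge\gamma$. The function
\[
f_w=\int_0^{d_l^+(u,v)}\operatorname{sign}\big(\bar\mu(X_t)\big)\big(\one_{X_t}(w)-\one_{X_t}(*)\big)\,dt
\]
is $1$-Lipschitz for $d_l^+$, and $\mu[f]=\int_0^{d_l^+(u,v)}|\bar\mu(X_t)|\,dt$. This proves \eqref{eq:center}.

Since $\epsilon\nu_{uv}=\mu-(\delta_u-\delta_v)$, it follows that $\epsilon\|\nu_{uv}\|_{d_{l-1}^+}\le(1+1/\gamma)\,d_l^+(u,v)$. Also $d_0^+\le\gamma^{-l}d_l^+$. The weights in \eqref{eq:td} are at most $\epsilon L$, so induction gives $\TD_l\le C_ld_l^+$ with
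\[
C_0=1,\qquad C_l=\gamma^{-l}+L(1+1/\gamma)C_{l-1}.
\]
Thus $\TMD\le C_L\AMD^+\le C_LU\cdot S$, as required.

\paragraph{One-Hot Features}
A function that is $1$-Lipschitz for $d_0^+$ and vanishes at $*$ depends only on the node's feature and is bounded by $1$. The vector $(m_u-m_v)[x]$ has at most $2\Delta+2$ nonzero entries. Therefore
\[
d_1^+(u,v)\le\|(m_u-m_v)[x]\|_1\le\sqrt{2\Delta+2}\;d_1(u,v).
\]
The recursions are monotone and homogeneous, so $\AMD^+\le\sqrt{2\Delta+2}\,\AMD$. Now apply Theorem \ref{thm:gap} at depth $L$. If $L=1$, use instead $\CDist\ge\AMD$, which is \eqref{eq:last}. \qed

\subsection{Distribution Shifts: Proof of Corollary \ref{cor:shift}}

For $h,h'\in\mathcal H$, the function $|h-h'|$ is $2K$-Lipschitz for $\AMD$. As in \cite{shen},
\[
R_T(h)\le R_T(h')+\E_{p_T}|h-h'|\le R_T(h')+\E_{p_S}|h-h'|+2K\,\mathcal W_{\AMD}(p_S,p_T),
\]
and $\E_{p_S}|h-h'|\le R_S(h)+R_S(h')$. The Euclidean case is identical. For finite supports, duality expresses $\mathcal W_{\AMD}$ as a maximum over $1$-Lipschitz functions on the union of the supports. By Theorem \ref{thm:exact}, these are exactly the restrictions of unit GINs. \qed

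\section{Lipschitz Conditions for Other GNNs}\label{app:other}

\subsection{Other Linear Aggregations}
Appendix \ref{app:exact} does not use the specific weights in $m_v$ or $s$. Hence Theorem \ref{thm:exact} holds for any aggregation and pooling weights that are determined by the graph, once these weights are inserted in the two definitions. The weights may be signed and may depend on the layer. This includes mean aggregation, the symmetric normalization of graph convolutional networks, and weighted or directed graphs.

\subsection{Biases}
Consider unit GINs with $\|\phi^{(l)}(0)\|\le\beta_l$, keeping the convention $z_*^{(l)}=0$. After computing $d_l$, add $\beta_l$ to $d_l(v,*)$ for all $v\in V$, and continue the recursion with this pseudometric. Then \eqref{eq:amd} remains an equality.

The upper bound follows from $\|z_v^{(l)}\|\le\|a_v^{(l)}\|+\beta_l$. For attainment, maintain \eqref{eq:isometry} for the values of $d_l$ before the addition. For an optimal function $f$ in \eqref{eq:kr}, the intervals $[-\beta_l,\beta_l]$ and $[f_v-\|a_v^{(l)}\|,\ f_v+\|a_v^{(l)}\|]$, $v\in V$, intersect pairwise. So they have a common point. Assign this value to the origin and extend as before.

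\subsection{Bounded Width}
Take a unit GIN and linear maps $T_1,\dots,T_{L-1}$ from its hidden spaces to Euclidean spaces. Suppose $\theta\|y\|\le\|T_ly\|_2\le\|y\|$ for all differences $y=z_u^{(l)}-z_v^{(l)}$ and $y=a_u^{(l+1)}-a_v^{(l+1)}$ with $u,v\in V_*$. Let $T_L$ be a norming functional of $s[z^{(L)}]$. Then the sequence $\theta^{l-1}T_lz^{(l)}$ is feasible, and its objective in \eqref{eq:feasible} is $\theta^{L-1}\|s[z^{(L)}]\|$. This has two consequences.

First, if the width is at most $r$, John's theorem allows $\theta=r^{-1/2}$. So a GIN of width $r$, with any norms, satisfies
\[
|h(G_a)-h(G_b)|\le K\cdot\min\{\AMD,\ r^{(L-1)/2}\,\CDist\}.
\]
At fixed width, the gain of order $n^{(L-1)/2}$ over \eqref{eq:source} on the graphs of Lemma \ref{lem:example} therefore holds whichever norm is used.

Second, the Johnson--Lindenstrauss lemma \cite{jl} provides a linear map into dimension $O(\log n)$ that preserves the norms of $O(n^2)$ given Euclidean vectors up to a factor $2$. Applying it to an optimal Euclidean network, with $\theta=1/2$, shows that width $O(\log n)$ already attains $2^{1-L}K\cdot\CDist$.

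\end{document}
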